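# Cyclic Block Updates Outperform Random Ones in GDA for Nonconvex Concave Minimax Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the block gradient descent ascent (GDA) iteration inside the backtracking method SGDA-B of Aybat, Xu, Zhang and Gürbüzbalaban. It addresses $\min_x\max_y\sum_{i=1}^N g_i(x_i)+f(x,y)-h(y)$, where $f$ is $L$-smooth and $\mu$-strongly concave in $y$. Each iteration updates one primal block and the whole dual variable, so $y$ moves $N$ times as often as any block. We ask whether this imbalance can supply the time-scale separation that GDA needs. With exact gradients, the answer depends on the order of the blocks. Let $\kappa=L/\mu$. If blocks are drawn independently, the largest convergent primal step size is $\Theta(1/(\kappa L))$ for every $N$, and an $\epsilon$-stationary point costs $\Theta(\kappa\epsilon^{-2})$ passes over the blocks. If they are visited cyclically and $N\le\kappa^{1/4}$, the step size can be $N$ times larger and the cost is $\Theta(\kappa\epsilon^{-2}/N)$. The gain stops there: no number of blocks improves on $\kappa^{3/4}\epsilon^{-2}$. The previous bound for this iteration was $O(\kappa^2\epsilon^{-2})$.

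## 1 Introduction

Let $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_N$ and $\mathcal Y$ be Euclidean spaces. Such partitions are used when a model is too large for its full gradient to be computed at every step. This paper concerns the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)\triangleq g(x)+f(x,y)-h(y),\qquad g(x)\triangleq\sum_{i=1}^Ng_i(x_i).\tag{1}$$

Here $g_i$ and $h$ are closed convex, and $f$ is $L$-smooth, possibly nonconvex in $x$, and concave in $y$ with modulus $\mu$. The problem is *weakly convex-strongly concave* (WCSC) if $\mu>0$, and *weakly convex-merely concave* (WCMC) if $\mu=0$.

Aybat et al. (2024) solve (1) by backtracking around a method called RB-SGDA. One iteration takes a descent step of size $\eta_x$ in a random block and an ascent step of size $\eta_y$ in $y$. We call $N$ iterations an *epoch*. On coordinate-friendly problems, an epoch costs about one primal gradient and $N$ dual gradients.

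***Our goals:*** GDA requires $y$ to move faster than $x$. RB-SGDA enforces this through $\eta_x=\Theta(1/(\kappa^2L))$ and $\eta_y=1/L$, whatever the value of $N$. Yet each block already waits about $N$ dual steps between its updates. We determine how much of the separation this waiting can provide.

***Challenges:*** At the step sizes considered here, $y$ need not track the best response to $x$, and the iterates can oscillate. The following informal count explains our exponents. Take $L=1$. An oscillation advances by an angle of up to $\omega=\sqrt{N\eta_x\eta_y}$ per epoch, and strong concavity damps it at rate $N\eta_y\mu$. Nonconvexity excites it at rate $\eta_x$, random update times at rate $\omega^2$, and cyclic updates only at rate $\omega^3$. Requiring the damping to dominate gives $\eta_x\lesssim\kappa^{-1}$ for random order and $\eta_x\lesssim\kappa^{-3/4}$ for cyclic order.

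The main difficulty is to prove a third-order estimate when $\nabla f$ is only Lipschitz and $g,h$ are nonsmooth. We obtain the missing regularity from concavity in $y$.

***Our contributions:*** Table 1 summarizes the results. The main ones are the cyclic guarantee (Theorem 9) and two impossibility results, which hold for every $N$ and every $\eta_y$ (Theorems 10 and 11). For $N\le\kappa^{1/4}$, the cyclic *iteration* bound does not depend on $N$, whereas random order needs $N$ times more iterations. All results concern exact gradients and constant step sizes.

| Block order | Largest admissible $L\eta_x$ | Epochs, $\mu>0$ | Epochs, $\mu=0$ |
|---|---|---|---|
| Random (Aybat et al., 2024) | $\Omega(\kappa^{-2})$ | $O(\kappa^2\epsilon^{-2})$ | $O(\epsilon^{-4})$ |
| Random, any $N$ | $\Theta(\kappa^{-1})$ | $\Theta(\kappa\epsilon^{-2})$ | $O(\epsilon^{-3})$ |
| Cyclic, $N\le\kappa^{1/4}$ | $\Theta(N/\kappa)$ | $\Theta(\kappa\epsilon^{-2}/N)$ | $O(\epsilon^{-3}/N)$ |
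| Cyclic, $\kappa^{1/4}\le N\le2^{\kappa^{1/4}}$, $h=0$ | $\Theta(\kappa^{-3/4})$ | $\Theta(\kappa^{3/4}\epsilon^{-2})$ | n/a |

*Table 1. The last three rows are proved here. Epoch counts omit $L$, the initial gap (see Remark 1) and the dual diameter. For $\mu=0$, read $\kappa=\Theta(1/\epsilon)$.*

***Outline:*** Section 2 reviews earlier work and Section 3 states the framework. Sections 4 and 5 treat the WCSC and WCMC settings.

***Notations.*** $U_i$ is the orthogonal projector onto block $i$. We write $z=(x,y)$, $p=\nabla_xf$, $q=\nabla_yf$, $p^k=p(z^k)$ and $q^k=q(z^k)$. The symbols $C$, $O(\cdot)$ and $\lesssim$ involve absolute constants only.

## 2 Related work

**Existing work on time-scale separation.** Lin et al. (2020) and Boţ and Böhm (2020) prove $O(\kappa^2\epsilon^{-2})$ bounds for GDA with a step size ratio of order $\kappa^2$. Li et al. (2022) show that a ratio of order $\kappa$ is necessary and sufficient for local convergence. Ha (2026) shows that order $\kappa^2$ is needed when strong concavity is weakened to the PŁ condition. These works treat one primal block.

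Methods with proximal centers and momentum attain the optimal full-gradient complexities $O(\sqrt\kappa\epsilon^{-2})$ and $O(\epsilon^{-5/2})$; see Zhang et al. (2026). Block GDA uses neither device. Our results show how close it can come to the first of these bounds.

**Existing work on update order.** In minimization, cyclic coordinate descent can be much slower than its randomized version (Sun and Ye, 2021), although it wins on particular quadratics (Gürbüzbalaban et al., 2017). For (1), the method of Lu et al. (2020) sweeps all blocks before each dual step. Aybat et al. (2024) compute that its bound grows at least as $\kappa^5$. Song and Diakonikolas (2023) treat cyclic updates for monotone problems using extrapolation. The closest phenomenon to ours is the advantage of alternating over simultaneous steps in convex-concave games (Bailey et al., 2020; Lee et al., 2024). We know of no earlier sharp comparison of block orders for (1).

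**Borrowed tools.** Theorem 3 adapts the classical use of squared speed as a Lyapunov function (Feijer and Paganini, 2010). Lemma 7 uses Rademacher–Menshov chaining, which also underlies the logarithmic bounds for SOR (Oswald, 1994). Lemma 8 uses a multiplier of the type introduced by Zames and Falb (1968). The phase averaging in Theorem 10 follows the method in Pastur and Figotin (1992).

## 3 Assumptions and Algorithmic Framework

**Assumption 1.**

1. The functions $g_1,\dots,g_N,h$ are proper, closed and convex.
2. The function $f$ is differentiable, and $\nabla f$ is $L$-Lipschitz on $\mathcal X\times\operatorname{dom}h$. For every $x\in\mathcal X$, $f(x,\cdot)$ is $L$-smooth and $\mu$-strongly concave on $\mathcal Y$.
3. The primal function $F\triangleq\sup_y\mathcal L(\cdot,y)$ has a finite infimum $F^*$.

Aybat et al. (2024) impose the second condition only on $\operatorname{dom}g\times\operatorname{dom}h$.

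**Algorithm 1 (block GDA).** For $k=0,1,\dots$, select a block $i=i_k$, keep the other blocks fixed, and set

$$x_i^{k+1}=\operatorname{prox}_{\eta_xg_i}(x_i^k-\eta_xp_i^k),\qquad y^{k+1}=\operatorname{prox}_{\eta_yh}(y^k+\eta_yq^k).$$

In *random order*, the $i_k$ are independent and uniform. This is RB-SGDA with exact gradients. In *cyclic order*, $i_k=1+(k\bmod N)$.

**Definition 1.** The gradient map $G=(G_x,G_y)$ is given by

$$G_x(z)=\frac{x-\operatorname{prox}_{\eta_xg}(x-\eta_xp(z))}{\eta_x},\qquad G_y(z)=\frac{\operatorname{prox}_{\eta_yh}(y+\eta_yq(z))-y}{\eta_y}.$$

A point is $\epsilon$-stationary if $\|G(z)\|\le\epsilon$. A pair $(\eta_x,\eta_y)$ is *admissible* for a class of problems if $\liminf_k\|G(z^k)\|=0$ almost surely, for every problem in the class and every starting point.

We start from a point with subgradients $\xi^0\in\partial g(x^0)$ and $\zeta^0\in\partial h(y^0)$. Put

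$$d^k=x^{k+1}-x^k,\qquad v^k=(y^{k+1}-y^k)/\eta_y=G_y(z^k).$$

The proximal steps generate $\xi^k\in\partial g(x^k)$ and $\zeta^k\in\partial h(y^k)$ through $\xi^{k+1}_{i_k}=-p^k_{i_k}-d^k_{i_k}/\eta_x$ and $\zeta^{k+1}=q^k-v^k$. The other blocks of $\xi^k$ stay unchanged. Define the residuals and the initial gap by

$$P^k=p^k+\xi^k,\qquad Q^k=q^k-\zeta^k,\qquad B_0=F(x^0)-F^*+\frac{\|P^0\|^2}{L}+\frac{\|Q^0\|^2}{\mu}.$$

**Remark 1.** A warm start reduces $B_0$ to the primal gap. Let $\Delta\ge F(\bar x)-F^*$. Choose $z^0$ by solving the strongly convex-strongly concave problem $\mathcal L+L\|x-\bar x\|^2$ until

$$\|P^0+2L(x^0-\bar x)\|^2/L+\|Q^0\|^2/\mu\le\Delta.$$

Strong convexity and concavity give $F(x^0)-F^*+L\|x^0-\bar x\|^2\le\frac32\Delta$, and hence $B_0\le14\Delta$. This accuracy does not depend on $\epsilon$.

## 4 Weakly Convex-Strongly Concave (WCSC) Setting

In all lemmas and proofs we rescale so that $L=1$ and $\mu=1/\kappa$. We write $\eta=\eta_x$, $\sigma=\eta_y$ and $S=N\sigma$. By moving a linear term from $g$ to $f$, we also assume $\xi^0=0$.

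**Lemma 1.** If $\eta,\sigma\le1$, then

$$\|G_x(z^k)\|\le\|P^k\|,\quad\|d^k\|\le\eta\|P^k_{i_k}\|,\quad\|v^k\|\le\|Q^k\|,\quad\|Q^{k+1}\|\le(1-\sigma\mu)\|v^k\|+\|d^k\|,\tag{2}$$

$$F^*-\tfrac\kappa2\|Q^{k+1}\|^2\le\mathcal L(z^{k+1})\le\mathcal L(z^k)-\tfrac1{2\eta}\|d^k\|^2+2\sigma\|Q^k\|^2.\tag{3}$$

*Proof.* We have $x^k=\operatorname{prox}_{\eta g}(x^k+\eta\xi^k)$ and $y^k=\operatorname{prox}_{\sigma h}(y^k+\sigma\zeta^k)$. Nonexpansiveness gives the first three bounds. The fourth holds because $\sigma Q^{k+1}=(y^{k+1}+\sigma q^{k+1})-(y^k+\sigma q^k)$ and the map $y\mapsto y+\sigma q(x^k,y)$ is $(1-\sigma\mu)$-Lipschitz.

The left inequality in (3) follows from strong concavity. Smoothness and the subgradient inequalities for $\xi^{k+1}$ and $\zeta^k$ give

$$\mathcal L(z^{k+1})-\mathcal L(z^k)\le-(\tfrac1\eta-\tfrac12)\|d^k\|^2+\sigma\langle Q^k,v^k\rangle+\tfrac{\sigma^2}2\|v^k\|^2,$$

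which implies the right inequality. ∎

For $z,z'\in\mathcal X\times\operatorname{dom}h$, define

$$\Gamma_x(y',y)=f(x,y)+\langle q(x,y),y'-y\rangle-f(x,y'),\qquad\Gamma(z,z')=\Gamma_x(y',y)+\Gamma_{x'}(y,y').$$

Part (iii) below says that $p$ is nearly affine along a dual segment whenever $f$ is. It replaces higher-order smoothness.

**Lemma 2.** Let $(p,q)=\nabla f(z)$, $(p',q')=\nabla f(z')$ and $\Gamma=\Gamma(z,z')$.

(i) $\mu\|y'-y\|^2\le\Gamma$ and $\|q'-q\|^2\le2\Gamma+2\|x'-x\|^2$.

(ii) If $\sigma\le\frac12$, then

$$\langle y'-y,q'-q\rangle+\tfrac\sigma2\|q'-q\|^2\le\langle x'-x,p'-p\rangle-\tfrac12\Gamma+\tfrac32\|x'-x\|^2.$$

(iii) For $\theta\in[0,1]$ and $y_\theta=(1-\theta)y+\theta y'$,

$$\|q(x,y_\theta)-q\|^2\le2\Gamma,\qquad\|p(x,y_\theta)-(1-\theta)p(x,y)-\theta p(x,y')\|^2\le4\theta\Gamma.$$

*Proof.* The Bregman divergence $\Gamma_x(y',y)$ is at least $\frac\mu2\|y'-y\|^2$ and at least $\frac12\|q(x,y')-q(x,y)\|^2$. Using these bounds at both $x$ and $x'$ gives (i).

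Smoothness in $x$, applied at $z$ and at $z'$, gives

$$\langle x'-x,p'-p\rangle\ge f(z)+f(z')-f(x',y)-f(x,y')-\|x'-x\|^2.$$

The right side equals $\Gamma+\langle y'-y,q'-q\rangle-\|x'-x\|^2$. Together with (i), this proves (ii).

For (iii), let

$$\varphi(x)=f(x,y_\theta)-(1-\theta)f(x,y)-\theta f(x,y')=\theta\Gamma_x(y',y)-\Gamma_x(y_\theta,y).$$

By concavity, $\varphi\ge0$ on all of $\mathcal X$. Thus $\Gamma_x(y_\theta,y)\le\Gamma$, which gives the first bound. Since $\varphi$ is nonnegative and 2-smooth, $\|\nabla\varphi(x)\|^2\le4\varphi(x)\le4\theta\Gamma$. ∎

### 4.1 Convergence guarantees with random blocks

**Theorem 3.** Under Assumption 1, random order with $\eta_y=1/(2L)$ and $\eta_x=1/(400\kappa L)$ satisfies

$$\sum_{k\ge0}\mathbf E\|G(z^k)\|^2\le32NB_0/\eta_x.$$

*Proof.* Let

$$M^k=\max_u\Big\{g(x^k)-g(x^k+u)-\langle p^k,u\rangle-\tfrac1{2\eta}\|u\|^2\Big\}.$$

The maximizer is $u^k=-\eta G_x(z^k)$. The problem separates over blocks, and $\frac1{2\eta}\|u_i^k\|^2\le M_i^k\le\frac\eta2\|P_i^k\|^2$. With $r=p^{k+1}-p^k$, every block satisfies

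$$M_i^{k+1}\le M_i^k-\langle u_i^k,r_i\rangle+\tfrac\eta2\|r_i\|^2.$$

For $i\ne i_k$, this holds because $M_i$ is an $\eta$-smooth function of $p_i$ with gradient $-u_i$. For $i=i_k$, it follows from $P_i^{k+1}=r_i-u_i^k/\eta$.

Since $Q^{k+1}=v^k+q^{k+1}-q^k$ and $\sigma=\frac12$, Lemma 2 gives

$$\tfrac14\|Q^{k+1}\|^2\le(\tfrac14-\tfrac\mu8)\|v^k\|^2+\langle d^k,r\rangle+\tfrac32\|d^k\|^2.$$

Let $\mathbf E_k$ denote expectation over $i_k$. We have $\mathbf E_kd^k=u^k/N$, and $y^{k+1}$ does not depend on $i_k$. Therefore

$$\mathbf E_k\langle d^k-u^k/N,r\rangle=\mathbf E_k\langle d^k-u^k/N,\ p^{k+1}-p(x^k,y^{k+1})\rangle\le\mathbf E_k\|d^k\|^2.$$

Also $\|r\|^2\le\|d^k\|^2+\frac14\|v^k\|^2$. Hence $\mathcal E^k=M^k/N+\frac14\|Q^k\|^2$ satisfies

$$\mathbf E_k\mathcal E^{k+1}\le\mathcal E^k-\tfrac\mu{16}\|Q^k\|^2+3\mathbf E_k\|d^k\|^2.$$

By (3), $V^k=\mathcal L(z^k)-F^*+32\kappa\mathcal E^k$ is nonnegative, and

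$$\mathbf E_kV^{k+1}\le V^k-\tfrac1{4\eta}\mathbf E_k\|d^k\|^2-\|Q^k\|^2\le V^k-\tfrac\eta{4N}\|G(z^k)\|^2.$$

Summing and using $V^0\le8B_0$ completes the proof. ∎

### 4.2 Convergence guarantees with cyclic blocks

Throughout this subsection we assume

$$N\le\kappa^{1/4},\qquad\text{or}\qquad h=0\ \text{ and }\ N\le2^{\kappa^{1/4}}.\tag{4}$$

For an absolute constant $c\in(0,\frac12]$ chosen later, set

$$\tau=\min\{N,\kappa^{1/4}\},\qquad\sigma=\frac\tau{2N},\qquad\eta=\frac{c\tau}\kappa.$$

Then $S=\tau/2$ and $\log_2N\le\tau$. Moreover, either $\sigma=\frac12$ or $h=0$.

To make all infinite sums finite, we first analyze a *damped run*. It uses the primal step $\eta_t=(1-\vartheta)^t\eta$ in epoch $t\ge0$, where $0<\vartheta\le\eta$. We write $\eta(k)=\eta_{\lfloor k/N\rfloor}$ and let $\vartheta\to0$ at the end. Implied constants depend on neither $c$ nor $\vartheta$.

**Lemma 4.** In the damped run, $P^k$ is bounded, and $d^k$, $v^k$, $Q^k$ decay geometrically.

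*Proof.* By (2), $\|p^k+\xi^{k+1}\|\le\|P^k\|$. Consequently,

$$\|P^{k+1}\|\le(1+\eta(k))\|P^k\|+\sigma\|Q^k\|,\qquad\|Q^{k+1}\|\le(1-\sigma\mu)\|Q^k\|+\eta(k)\|P^k\|.$$

So $\|P^k\|+\kappa\|Q^k\|$ grows by a factor of at most $1+(1+\kappa)\eta(k)$ per step, and it stays bounded. The decay now follows from (2). ∎

In particular, $z^k$ and $\zeta^k$ converge geometrically and $\xi^k$ is bounded. All series below therefore converge absolutely.

For a sequence $u=(u^k)_{k\ge0}$, put $\|u\|_2^2=\sum_k\|u^k\|^2$ and define

$$(Eu)^k=u^{k+1},\quad\Delta_s=E^s-I,\quad\delta=\Delta_N,\quad A_s=\frac1s\sum_{j=0}^{s-1}E^j,\quad(\Pi u)^k=U_{i_k}u^k.$$

We compare the trajectory with its shift by one epoch, through the quantities

$$\Gamma_k=\Gamma(z^k,z^{k+N}),\qquad H_k=\langle\delta\zeta^{k+1},\delta y^{k+1}\rangle+\tfrac\sigma2\|\delta\zeta^{k+1}\|^2,$$

$$R^2=N\|d\|_2^2+\sum_k(\Gamma_k+H_k),\qquad W=\sum_k\frac{\|d^k\|^2}{\eta(k)}.$$

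Both terms of $H_k$ are nonnegative. We have $H_k/\sigma\le2H_k$, because either $\sigma=\frac12$ or $H_k=0$. Any $N$ consecutive vectors $d^k$ are orthogonal. These facts and Lemma 2(i) give, for $s\le N$,

$$\|\Delta_sx\|_2\le\sqrt{s/N}\,R,\qquad\|\delta y\|_2,\ \|\delta p\|_2\le\sqrt\kappa R,\qquad\|\delta v\|_2\lesssim R.\tag{5}$$

We first show that the dual velocity varies little within an epoch.

**Lemma 5.** Let $\bar v=A_Nv=\delta y/S$. Then $\|A_sv-\bar v\|_2\lesssim R$ for $1\le s\le N$.

*Proof.* Consider the first epoch. The points $\hat y^j=y^j+(1-j/N)\delta y^j$, $0\le j\le N$, form a closed loop, since $\hat y^0=\hat y^N=y^N$. Their increments are

$$\hat y^{j+1}-\hat y^j=\sigma w^j,\qquad w^j=v^j-\bar v^j+\big(1-\tfrac{j+1}N\big)\delta v^j.$$

By convexity, $h$ exceeds its linearization at $y^{j+1}$ with slope $\zeta^{j+1}$ by at most $H_j$ on the segment $[y^{j+1},y^{j+1+N}]$. Hence

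$$h(\hat y^{j+1})-h(\hat y^j)\le\sigma\langle\zeta^{j+1},w^j\rangle+H_j.$$

Write $q(x^0,\hat y^j)-\zeta^{j+1}-\bar v^0=w^j+r^j$, where

$$r^j=[q(x^0,\hat y^j)-q^j]+[\bar v^j-\bar v^0]-\big(1-\tfrac{j+1}N\big)\delta v^j.$$

For $\phi=f(x^0,\cdot)-h-\langle\bar v^0,\cdot\rangle$, smoothness yields

$$\phi(\hat y^{j+1})-\phi(\hat y^j)\ge\sigma\langle w^j+r^j,w^j\rangle-\tfrac{\sigma^2}2\|w^j\|^2-H_j\ge\sigma\big(\tfrac12\|w^j\|^2-\|r^j\|^2-2H_j\big).$$

The left sides sum to zero around the loop. Lemma 2(iii) bounds the first bracket in $r^j$ by $\|x^j-x^0\|+\sqrt{2\Gamma_j}$. The second bracket equals $\frac1N\sum_{l<j}\delta v^l$. Therefore

$$\sum_{j<N}\|v^j-\bar v^j\|^2\lesssim\sum_{j<N}\big(N\|d^j\|^2+\Gamma_j+H_j+\|\delta v^j\|^2\big).$$

The same argument applies to every epoch. Summing over epochs gives $\|v-\bar v\|_2\lesssim R$. Finally, $\Delta_j\bar v=\frac jNA_j\delta v$, so $\|A_sv-\bar v\|_2\le\|v-\bar v\|_2+\|\delta v\|_2\lesssim R$. ∎

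It follows that the primal gradient is nearly affine in time.

**Lemma 6.** For $1\le s\le N$ and $\theta=s/N$, the sequence $\rho_s=\Delta_sp-\theta\,\delta p$ satisfies $\|\rho_s\|_2\lesssim(\sqrt\theta+\theta\tau)R$.

*Proof.* We have $\rho_s^k=p^{k+s}-(1-\theta)p^k-\theta p^{k+N}$ and

$$y^{k+s}-(y^k+\theta\,\delta y^k)=\theta S(A_sv-\bar v)^k.$$

Lipschitz continuity and Lemma 2(iii) for the pair $z^k,z^{k+N}$ give

$$\|\rho_s^k\|\le2\sqrt{\theta\Gamma_k}+\|\Delta_sx^k\|+\theta\|\delta x^k\|+\theta S\|(A_sv-\bar v)^k\|.$$

Now use (5) and Lemma 5. ∎

For $k\ge-1$, let $\bar p^k=\frac1N\sum_{s=1}^Np^{k+s}$. For $k\ge0$, let $e^k=\bar p^k-\frac12(p^k+p^{k+N})$ be the error of the trapezoid rule. Each block observes these sequences only at its own update times, so we need bounds after applying $\Pi$.

**Lemma 7.** For $1\le s\le N$,

$$\sqrt N\|\Pi\Delta_sp\|_2\lesssim\sqrt\kappa R,\qquad\sqrt N\big(\|\Pi e\|_2+\|\Pi\delta^2p\|_2\big)\lesssim\frac{\sqrt\kappa}\tau R.$$

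*Proof.* For $r\le N$, any $r$ consecutive blocks are distinct. Jensen's inequality therefore gives $\|\Pi A_ru\|_2\le r^{-1/2}\|u\|_2$. Let $n$ be the largest power of two not exceeding $N$. Since $A_{2r}-A_r=\frac12A_r\Delta_r$, telescoping gives

$$\|\Pi u\|_2\le n^{-1/2}\|u\|_2+\tfrac12\sum_{r=1,2,4,\dots,n/2}r^{-1/2}\|\Delta_ru\|_2.$$

Let $u$ be one of $\Delta_sp$, $e$, $\delta^2p$. Then $u=Tp$, where $T$ is a polynomial in $E$ whose coefficients have absolute sum at most 4. Hence $\Delta_ru=\frac rN\delta u+T\rho_r$, and $\|\Delta_ru\|_2\le\frac{2r}N\|u\|_2+4\|\rho_r\|_2$. Lemma 6 and $\log_2N\le\tau$ now give

$$\sqrt N\|\Pi u\|_2\lesssim\|u\|_2+\tau R.$$

It remains to bound $\|u\|_2$. Note that $\tau$ and $\sqrt\kappa/N$ are both at most $\sqrt\kappa/\tau$. For $\Delta_sp$ and $e$, use (5), Lemma 6 and the identities

$$\Delta_sp=\frac sN\delta p+\rho_s,\qquad e=\frac1{2N}\delta p+\frac1N\sum_{s=1}^N\rho_s.$$

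For $\delta^2p$, the case $N=1$ follows from (5). If $N\ge2$, the identity $\delta=\Delta_s+E^s\Delta_{N-s}$ implies

$$(1-s/N)\Delta_s\delta p=-\rho_s-E^s\rho_{N-s}.$$

Applying this with $s=\lfloor N/2\rfloor$ and $s=\lceil N/2\rceil$ gives $\|\delta^2p\|_2\lesssim\tau R$. ∎

We next collect the blocks of one epoch into a single vector. With sums over $tN\le k<(t+1)N$, put

$$a_t=\sum_kU_{i_k}p^k,\qquad b_t=\sum_kd^k,\qquad\mathsf e_t=\sum_kU_{i_k}e^k.$$

Let $D$ denote the forward difference in $t$. By orthogonality, $\|Da\|_2=\|\Pi\delta p\|_2$, $\|D^2a\|_2=\|\Pi\delta^2p\|_2$ and $\|\mathsf e\|_2=\|\Pi e\|_2$. The essential feature of the next bound is that it contains no term $\eta\|Da\|_2^2$.

**Lemma 8.** The sum $J=\sum_{t\ge0}\langle b_t-b_{t+1},\frac12(a_t+a_{t+1})+\mathsf e_t\rangle$ satisfies

$$J\le-\tfrac1{4\eta}\|b_0\|^2+\eta\|Da\|_2\big(\|D^2a\|_2+2\|\mathsf e\|_2\big)+\eta\|\mathsf e\|_2^2+C\vartheta W.$$

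*Proof.* Let $X_t=x^{(t+1)N}$ and $\xi_t=-a_t-b_t/\eta_t\in\partial g(X_t)$. For $t<0$, put $X_t=x^0$ and $b_t=\xi_t=0$. Then $\xi_t\in\partial g(X_t)$ and $b_t=X_t-X_{t-1}$ for all integers $t$.

Let $J_0$ be the sum $J$ without $\mathsf e$, so that $J\le J_0+\|Db\|_2\|\mathsf e\|_2$. Monotonicity of $\partial g$ gives $\langle a_0,b_0\rangle\le-\|b_0\|^2/\eta$.

*Case 1: $\|Db\|_2\ge2\eta\|Da\|_2$.* Monotonicity and $\eta_{t+1}\le\eta_t\le\eta$ give

$$\langle Da_t,b_{t+1}\rangle\le\frac{\|b_t\|^2}{2\eta_t}-\frac{\|b_{t+1}\|^2}{2\eta_{t+1}}-\frac{\|Db_t\|^2}{2\eta}.$$

Summation by parts then yields

$$J_0=\langle a_0,b_0\rangle+\sum_{t\ge0}\langle Da_t,b_{t+1}-\tfrac12Db_t\rangle\le-\frac{\|b_0\|^2}{2\eta}-\frac{\|Db\|_2^2}{4\eta}.$$

Young's inequality finishes this case.

*Case 2: $\|Db\|_2<2\eta\|Da\|_2$.* Define

$$m_t=X_t-\tfrac18(5X_{t+1}+2X_{t-1}+X_{t-3})=\tfrac18(-5b_{t+1}+3b_t+b_{t-1}+b_{t-2}).$$

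With $\gamma_t=g(X_t)-g(X_{t-1})$, the subgradient inequality gives

$$8\langle\xi_t,m_t\rangle\ge-5\gamma_{t+1}+3\gamma_t+\gamma_{t-1}+\gamma_{t-2}.$$

The right sides sum to zero over $\mathbb Z$, so $\sum_t\langle\xi_t,m_t\rangle\ge0$. Next, put $\tilde b_t=b_t/\sqrt{\eta_t}$, with $\tilde b_t=0$ for $t<0$. Then $\sum_t\|\tilde b_t\|^2=W$, and expanding both sides gives

$$\sum_{t\ge0}\frac{\langle b_t,m_t\rangle}{\eta_t}=\frac1{16}\sum_{t\in\mathbb Z}\|D^2\tilde b_t\|^2+O(\vartheta W).$$

Together, these facts imply $\sum_{t\ge0}\langle a_t,m_t\rangle\le C\vartheta W$.

Now $J_0=\frac12\langle a_0,b_0\rangle+\frac12\sum_{t\ge0}\langle a_t,b_{t-1}-b_{t+1}\rangle$ and $\frac12(b_{t-1}-b_{t+1})=m_t+\frac18D^3b_{t-2}$. Summing by parts twice gives

$$J_0=\tfrac38\langle a_0,b_0\rangle+\tfrac18\langle Da_0,b_0\rangle+\sum_{t\ge0}\langle a_t,m_t\rangle+\tfrac18\sum_{t\ge0}\langle D^2a_t,Db_t\rangle.$$

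The second term is at most $\frac1{8\eta}\|b_0\|^2+\frac\eta{32}\|Da_0\|^2$. Telescoping $\|Da_t\|^2$ shows that $\|Da_0\|^2\le2\|Da\|_2\|D^2a\|_2$. Cauchy–Schwarz and the case assumption finish the proof. ∎

We can now prove the main guarantee.

**Theorem 9.** There is an absolute constant $c>0$ with the following property. Suppose Assumption 1 and (4) hold, and let $\tau=\min\{N,\kappa^{1/4}\}$. Then cyclic order with $\eta_y=\tau/(2NL)$ and $\eta_x=c\tau/(\kappa L)$ satisfies

$$\sum_{k\ge N}\|G(z^k)\|^2\le\sum_{k\ge N}\big(\|P^k\|^2+\|Q^k\|^2\big)\le CNB_0/\eta_x.$$

*Proof.* Consider the damped run. Take squared norms in $\delta y^{k+1}+\sigma\delta\zeta^{k+1}=\delta y^k+\sigma\delta q^k$, apply Lemma 2(ii), and sum over $k$. This gives

$$\sum_k\big(\tfrac12\Gamma_k+H_k\big)\le\frac{\|\delta y^0\|^2}{2\sigma}+\frac32N\|d\|_2^2+\sum_k\langle\delta x^k,\delta p^k\rangle.\tag{6}$$

We have $\delta p^k=N(\bar p^k-\bar p^{k-1})$. Also, $\delta x^k-\delta x^{k+1}=d^k-d^{k+N}$ is supported on block $i_k$. Summation by parts therefore gives

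$$\sum_k\langle\delta x^k,\delta p^k\rangle=N\big(J-\langle b_0,\bar p^{-1}\rangle\big).$$

Since $\eta\kappa/\tau=c$ and $\vartheta\le\eta$, Lemmas 7 and 8 imply

$$NJ\le-\frac N{4\eta}\|b_0\|^2+CcR^2+CN\eta W.$$

We next bound the initial terms. For $j\le N$ we have $\|x^j-x^0\|\le\|b_0\|$. Nonexpansiveness, as in Lemma 1, gives

$$\|y^{j+1}-y^0\|\le\|y^j-y^0\|+\sigma(\|Q^0\|+\|b_0\|).$$

Thus $\|y^j-y^0\|\le S(\|Q^0\|+\|b_0\|)$ for $j\le N$. Using $p^0=P^0$, we obtain

$$\frac{\|\delta y^0\|^2}{2\sigma}-N\langle b_0,\bar p^{-1}\rangle\le N\|b_0\|\|P^0\|+CN\tau\big(\|b_0\|^2+\|Q^0\|^2\big).$$

Substitute these bounds in (6), and use $\|d\|_2^2\le\eta W$ and $\eta\tau\le c$. For small $c$, the term $CcR^2$ and the terms involving $b_0$ can be absorbed. We are left with

$$R^2\lesssim N\big(\eta W+\eta\|P^0\|^2+\tau\|Q^0\|^2\big)\le\frac{N\tau}\kappa(cW+B_0).\tag{7}$$

Lemma 5 and (5) give $\|v\|_2\lesssim\sqrt\kappa R/\tau$. By (2), $\|Q\|_2\le\|Q^0\|+\|v\|_2+\|d\|_2$. Hence (7) yields $\sigma\|Q\|_2^2\lesssim cW+B_0$. Summing (3) and using $Q^k\to0$ gives

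$$\tfrac12W\le B_0+2\sigma\|Q\|_2^2\le CB_0+CcW.$$

Since $W$ is finite, a small enough $c$ gives

$$W\lesssim B_0,\qquad\|Q\|_2^2\lesssim NB_0,\qquad\kappa R^2\lesssim N\tau B_0.$$

Finally, $U_{i_k}P^{k+s}=-d^k/\eta(k)+U_{i_k}\Delta_sp^k$ for $1\le s\le N$. These identities cover every block of every $P^j$ with $j\ge N$. For fixed $K$, Lemma 7 gives

$$\sum_{j=N}^K\|P^j\|^2\le\frac{2NW}{\eta(K)}+2\sum_{s=1}^N\|\Pi\Delta_sp\|_2^2\lesssim\frac{NB_0}{\eta(K)}+N\tau B_0.$$

The first $K$ iterates and residuals depend continuously on $\vartheta$. Let $\vartheta\to0$, use $\tau\le1/\eta$, and then let $K\to\infty$. ∎

**Remark 2.** If $N>\kappa^{1/4}$, one may merge the blocks into $\lfloor\kappa^{1/4}\rfloor$ groups. Theorem 9 then gives $O(1+\kappa^{3/4}LB_0/\epsilon^2)$ epochs for arbitrary $g$ and $h$.

### 4.3 Largest admissible step sizes

All examples below are quadratic, with $g=h=0$, scalar blocks, $\dim\mathcal Y\le3$ and a convex primal function. If $\sigma\ge2$, both orders fail on $f=-y^2/2$. We therefore assume $\sigma<2$ and $\mu\le\frac14$, and write

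$$r=1-\sigma\mu\in(\tfrac12,1),\qquad\gamma=S\mu.$$

The basic example is $f=\ell x_1y-\frac\mu2y^2$ with $0<\ell\le\frac12$. In the coordinates $X=x_1$ and $Y=\mu y/\ell$, one iteration reads

$$X'=X-\chi KY,\qquad Y'=rY+(1-r)X,\qquad K=\eta\ell^2/\mu.\tag{8}$$

Here $\chi$ indicates whether block 1 is selected. By choosing $\ell$, we can obtain any $K\in(0,\eta\kappa/4]$. One update of block 1, followed by $n$ other iterations, has the matrix

$$T_\theta=\begin{pmatrix}1&0\\1-\theta&\theta\end{pmatrix}\begin{pmatrix}1&-K\\1-r&r\end{pmatrix},\qquad\theta=r^n.\tag{9}$$

**Theorem 10.** There are absolute constants $C_0,\kappa_0$ such that, for $\kappa\ge\kappa_0$ and every $N$, no pair with $\eta_x\ge C_0/(\kappa L)$ is admissible for random order.

*Proof.* We show that (8) diverges almost surely from any nonzero point, for a suitable $K$.

*Case 1: $\gamma\le\gamma_0$, a small absolute constant.* Take $K=16$ and $\omega=4\sqrt\gamma$. In the coordinates $(u,w)=(X,KY/\omega)$, the increment is

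$$I=\big(-\chi\omega w,\ (\omega u-\gamma w)/N\big).$$

The function $\Theta(\alpha)=\sin^2\alpha\,(\sin^2\alpha-\cos^2\alpha)$ has mean $\frac14$. So there is a smooth periodic $\psi$ with $\psi'=\frac18-\frac12\Theta$. With $\alpha$ the polar angle of $(u,w)$, define

$$\Psi=\tfrac12\log(u^2+w^2)+\omega\psi(\alpha).$$

Its increments are scale invariant, so we may assume $u^2+w^2=1$. Then $\mathbf E\|I\|^j=O(\omega^j/N)$ for $j=2,3$. Expanding the logarithm to second order and $\psi$ to first order gives

$$N\,\mathbf E[\Psi_{\rm new}-\Psi]=-\gamma w^2+\frac{\omega^2}2\Big(\Theta(\alpha)+\frac{3u^2w^2+u^4}N\Big)+\omega^2\psi'(\alpha)+O(\omega^3)\ge\frac{\omega^2}{16}-C\omega^3.$$

This is positive when $\gamma_0$ is small. The increments are bounded, so the martingale strong law gives $\Psi\to\infty$.

*Case 2: $\gamma>\gamma_0$.* Take $K\ge4$ to be a large absolute constant, and take $\kappa_0\ge2\sqrt K$. Let $s_t=(X_t,Y_t)$ be the state just before the $t$-th update of block 1. Then $s_{t+1}=T_{\theta_t}s_t$ with $\theta_t=r^{n_t}$. The $n_t$ are independent geometric variables with mean $N-1$ and atoms of mass at most $1/N$. In particular, $\mathbf E\log(1/\theta_t)\le2\gamma$.

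Call a state *bad* if $|Y|<|X|/\sqrt K$. If $s_t$ is not bad, then

$$\|s_{t+1}\|_\infty\ge|X_t-KY_t|\ge(\sqrt K-1)\|s_t\|_\infty.$$

In every case $\|s_{t+1}\|_\infty\ge\frac{\theta_t}{2K}\|s_t\|_\infty$, because $\det T_\theta\ge\theta$ and the entries of $T_\theta$ are at most $K$ in magnitude.

Given $s_t$, the next state is bad only if $|1-\lambda\theta_t|<K^{-1/2}$ for a number $\lambda$ determined by $s_t$. This confines $\log\theta_t$ to an interval of length at most $4/\sqrt K$. Its possible values are at least $\sigma\mu$ apart. The conditional probability of a bad state is therefore at most

$$\frac1N\Big(1+\frac4{\sigma\mu\sqrt K}\Big)\le\frac5{\gamma\sqrt K}\triangleq\varrho.$$

Since $\theta_t$ is independent of the past, the martingale strong law gives

$$\liminf_t\tfrac1t\log\|s_t\|_\infty\ge(1-\varrho)\log(\sqrt K-1)-\varrho\big(\log(2K)+2\gamma\big).$$

For large $K$, this is positive uniformly over $\gamma>\gamma_0$. Iterations with $\chi=0$ do not increase the sup norm, so the intermediate states diverge too. ∎

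**Theorem 11.** There are absolute constants $C_0,\kappa_0$ such that, for $\kappa\ge\kappa_0$ and every $N$, no pair with $\eta_x\ge C_0\min\{N,\kappa^{1/4}\}/(\kappa L)$ is admissible for cyclic order.

*Proof.* In each example, a state vector obeys an $N$-periodic linear recursion, and its norm is equivalent to $\|\nabla f(z^k)\|$. It suffices to find an eigenvalue of the one-epoch matrix with modulus above one. A nonzero start in the real expanding subspace then diverges. Let $\gamma_1\le1$ be an absolute constant, fixed in Case 3.

*Case 1: $\gamma>\gamma_1$.* For large $\kappa_0$ this forces $N\ge2$. Use (9) with $\theta=r^{N-1}\le e^{-\gamma_1/2}$. Its trace $1+\theta r-(1-\theta)K$ is below $-2$ for a large constant $K$.

*Case 2: $\gamma\le\gamma_1$ and $\eta>13\gamma$.* We use negative primal curvature, as in Li et al. (2022). Take $f=-\frac14x_1^2+\sqrt\mu\,x_1y-\frac\mu2y^2$, for which $F=\frac14x_1^2$. The one-epoch matrix on $(x_1,y)$ has determinant

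$$\big[(1+\eta/2)r+\eta\sigma\mu\big]r^{N-1}\ge(1+\eta/2)e^{-2\gamma}>1.$$

*Case 3: $\gamma\le\gamma_1$ and $\eta\le13\gamma$.* With $\tau=\min\{N,\kappa^{1/4}\}$, we have $2N>S\ge C_0\tau/13$. For large $C_0$, both $N$ and $S$ are large, and $\tau=\kappa^{1/4}$. Let $A\in\mathbb R^{N\times3}$ have the rows

$$N^{-1/2}\big(1,\ \sqrt2\cos(2\pi j/N),\ \sqrt2\sin(2\pi j/N)\big),\qquad0\le j<N.$$

Its columns are orthonormal. For $0<\ell\le\frac12$, take

$$f=\ell\langle x,Ay\rangle-\tfrac12y^\top\operatorname{diag}(1/S,\mu,\mu)\,y.$$

This satisfies Assumption 1, because $\mu\le1/S\le\frac12$. The state is $(V,y)$ with $V=A^\top x$.

Let $\varpi=e^{2\pi\mathrm i/N}$. In a unitary basis of $\mathbb C^3$, the columns of $A$ become $N^{-1/2}(\varpi^{nj})_j$ for $n\in\{-1,0,1\}$. The corresponding curvatures are $\nu_0=1/S$ and $\nu_{\pm1}=\mu$. The recursion is

$$V_n^{k+1}=V_n^k-\frac{\eta\ell}N\varpi^{-nk}\sum_m\varpi^{mk}y_m^k,\qquad y_n^{k+1}=(1-\sigma\nu_n)y_n^k+\sigma\ell V_n^k.$$

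For $u\in\mathbb C$, put $\lambda_n=\varpi^{1-n}(1+u/N)$ and $u_n=N(\lambda_n-1)$, so that $u_1=u$. Let $\omega=\ell\sqrt{\eta S}$. Substitution shows that

$$V_n^k=\frac{\lambda_n^k}{u_n},\qquad y_n^k=\frac{S\ell\,\lambda_n^k}{u_n(u_n+S\nu_n)}$$

is a solution provided that

$$u(u+\gamma)=-\frac{\omega^2}{1+\omega^2Z(u)},\qquad Z(u)=\frac1{u_0(u_0+1)}+\frac1{u_{-1}(u_{-1}+\gamma)}.\tag{10}$$

This solution is multiplied by $(1+u/N)^N$ in each epoch. We therefore seek a root with $\operatorname{Re}u>0$.

Let $\beta=1/(2\pi(4\pi^2+1))$ and suppose $\gamma\le\beta\omega^3/2$. As $\omega\to0$ and $N\to\infty$, uniformly on $|u|\le2\omega$,

$$Z(u)\to\frac1{2\pi\mathrm i(2\pi\mathrm i+1)}-\frac1{16\pi^2}.$$

The limit has imaginary part $-\beta$. By Rouché's theorem in the variable $u/\omega$, equation (10) has a root $u=-\mathrm i\omega(1+o(1))$. Taking imaginary parts in (10) gives

$$(2\operatorname{Re}u+\gamma)\operatorname{Im}u=\frac{\omega^4\operatorname{Im}Z(u)}{|1+\omega^2Z(u)|^2}.$$

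Hence $2\operatorname{Re}u=\beta\omega^3(1+o(1))-\gamma$. This is positive whenever $\omega\le\omega_0$ and $N\ge N_0$, for absolute constants $\omega_0\le1$ and $N_0$.

It remains to arrange $\gamma\le\beta\omega^3/2$. Fix $\gamma_1=\beta\omega_0^3/2$ and choose $\ell=\min\{\frac12,\omega_0/\sqrt{\eta S}\}$. If $\omega=\omega_0$, the inequality holds by the case assumption. Otherwise,

$$\frac{\omega^3}\gamma=\frac{\eta^{3/2}S^{1/2}}{8\mu}\ge\frac{C_0^2\tau^2\sqrt\mu}{8\sqrt{13}}=\frac{C_0^2}{8\sqrt{13}},$$

which exceeds $2/\beta$ for large $C_0$. ∎

**Corollary 12.** Let $\kappa\ge\kappa_0$ and $\epsilon^2\le LB/6$. Consider the expected number of epochs until an iterate is $\epsilon$-stationary, in the worst case over problems with $B_0\le B$. Its infimum over admissible step sizes is

$$\Theta\Big(\kappa\frac{LB}{\epsilon^2}\Big)\ \text{ for random order},\qquad\Theta\Big(\Big(\frac\kappa N+\kappa^{3/4}\Big)\frac{LB}{\epsilon^2}\Big)\ \text{ for cyclic order under (4)}.$$

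The lower bounds hold for every $N$.

*Proof.* Theorems 3 and 9 give admissibility and the upper bounds. For the lower bounds, take $f=\frac\lambda2x_N^2-\frac\mu2y^2$ with $\lambda=6\epsilon^2/B\le1$. Start from $x_N^0=2\epsilon/\lambda$ and $y^0=0$, so that $B_0\le B$.

After $t$ updates of block $N$, the gradient norm is $2\epsilon|1-\eta\lambda|^t$. This exceeds $\epsilon$ whenever $t<B/(12\eta\epsilon^2)$. In either order, $t$ such updates take $t$ epochs in expectation. Now apply Theorems 10 and 11. ∎

## 5 Weakly Convex-Merely Concave (WCMC) Setting

Suppose $\mu=0$ and $\operatorname{dom}h$ has diameter $\mathcal D_y<\infty$. As in Aybat et al. (2024), fix $\hat y\in\operatorname{dom}h$ and replace $f$ by $f-\frac{\hat\mu}2\|y-\hat y\|^2$. We take $\hat\mu=\epsilon/(2\mathcal D_y)$. Let $\hat B_0$ be the initial gap of the regularized problem. The warm start of Remark 1 gives $\hat B_0=O(F(\bar x)-F^*+\epsilon\mathcal D_y)$.

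**Theorem 13.** Suppose Assumption 1 holds with $\mu=0$, and let $\epsilon\le L\mathcal D_y$. Run Algorithm 1 on the regularized problem with the step sizes of Theorem 3 or Theorem 9. It reaches an $\epsilon$-stationary point of (1) within

- $O(L^2\mathcal D_y\hat B_0/\epsilon^3)$ expected epochs in random order;
- $O(1+L^2\mathcal D_y\hat B_0/(N\epsilon^3))$ epochs in cyclic order, if $N\le(L\mathcal D_y/\epsilon)^{1/4}$.

For the largest such $N$, the cyclic bound is $O(1+L^{7/4}\mathcal D_y^{3/4}\hat B_0\epsilon^{-11/4})$.

*Proof.* The regularized problem has smoothness constant $L+\hat\mu\le2L$ and condition number $1+2L\mathcal D_y/\epsilon$. By nonexpansiveness, its gradient map differs from $G$ by at most $\hat\mu\mathcal D_y=\epsilon/2$. Apply Theorems 3 and 9 with accuracy $\epsilon/2$. ∎

## 6 Conclusion

Independent block sampling provides no time-scale separation in the worst case. Cyclic order provides a factor $N$ up to $N=\kappa^{1/4}$, and a quadratic with three dual variables shows that no larger factor is possible. We have not determined the threshold for random reshuffling, or for cyclic order without merging when (4) fails. The effect of gradient noise and the sharpness of the WCMC bounds also remain open.
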